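# Short proofs of validity and finite convergence for relaxations of implicit functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short, self-contained proofs are given for the two principal results of Stuber, Scott and Barton on implicit functions. The first result is that their Gauss–Seidel and Krawczyk iterations produce convex and concave relaxations, with subgradients, of a solution of a continuously differentiable system. It assumes an interval containing the solution, an interval bound on the preconditioned Jacobian whose diagonal excludes zero, and composite relaxations of the explicit formulas involved. The proof is a single induction. It bypasses a lemma of the original argument, which is shown to be false. The second result is finite termination of the associated branch-and-bound algorithm, assuming continuous interval extensions and that feasible points are found along infinite branches. It is obtained from one inequality at one node.

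**Keywords:** implicit functions; McCormick relaxations; branch-and-bound

**AMS Subject Classifications:** 65K05; 65H10; 90C26

## 1. Introduction

Consider the nonconvex program

$$
\min_{(z,p)\in X\times P} f(z,p)\quad\text{s.t.}\quad g(z,p)\le 0,\quad h(z,p)=0, \tag{1}
$$

where $X\subset\mathbb R^{n_x}$ and $P\subset\mathbb R^{n_p}$ are intervals and $h$ has $n_x$ components. If the equations determine a unique $z=x(p)\in X$ for each $p\in P$, then (1) is equivalent to

$$
\min_{p\in P} f(x(p),p)\quad\text{s.t.}\quad g(x(p),p)\le 0. \tag{2}
$$

A branch-and-bound (B&B) method for (2) branches on only $n_p$ variables. In exchange, it needs convex and concave relaxations of a function $x$ for which there may be no formula.

McCormick [9] showed how to relax explicit factorable functions. His rules were supplied with subgradients in [10] and extended in [12] to accept relaxations as inputs. In [14], Stuber, Scott and Barton used these tools to relax $x$ by analogues of the interval methods of [5,8]. Their principal results are the validity of these relaxations and their subgradients [14, Theorems 3.25 and 3.27] and the finite convergence of the resulting algorithm [14, Theorem 4.9].

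Other constructions have appeared since. In [15], relaxations are propagated backwards through the equations. In [3], they are defined as optimal values of convex programs, with subgradients supplied in [13]. These works concern different relaxations, so the proofs in [14] remain the point of comparison here.

In [14], validity is reached through a parametric mean-value theorem, three lemmas and three intermediate theorems. Three observations reduce this to one induction:

- The iterates never get worse than the initial bounds. This keeps the affine reference function inside $X$.
- Pointwise bounds survive averaging. The mean Jacobian along a segment can therefore be used, and no intermediate points need to be selected.
- Both updates subtract a linear image of the same residual. They have the required fixed point for the same reason, with no induction over components.

The first observation also closes a gap. It replaces [14, Lemma 3.23], which is false as stated. The iterations themselves need no change.

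Finite convergence is derived in [14] from six lemmas and a general theorem of Horst [6], by showing separately that the lower and upper bounds tend to the optimal value. Here only their difference is estimated, and neither limit is needed.

The tools are classical. Mean Jacobians and the residual form of Gauss–Seidel are standard [11], and values and subgradients are propagated together in [10]. Bounding the global gap by the gap on one small box is the idea of Balakrishnan, Boyd and Balemi for box-constrained problems [1]; see also [2].

Section 2 fixes notation. Sections 3 and 4 prove the two results, and Section 5 gives the counterexample to the lemma.

## 2. Background

### 2.1 Interval analysis

Inequalities, maxima, minima and convexity are understood componentwise, for matrices as well as vectors. An *interval* is a nonempty compact box $Z=[z^L,z^U]$. The set of its subintervals is $\mathbb IZ$, with convergence meaning convergence of endpoints.

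**Definition 2.1 (Extension and inclusion).** An interval-valued function $F$ on $\mathbb IZ$ is an *interval extension* of $f$ if $F([z,z])=[f(z),f(z)]$ for all $z\in Z$. It is an *inclusion function* of $f$ if $f(Q)\subset F(Q)$ for all $Q\in\mathbb IZ$.

### 2.2 McCormick relaxations and subgradients

**Definition 2.2 (Enclosure).** An *enclosure* is a quadruple $E=(c,C,\sigma^c,\sigma^C)$ of functions on $P$ such that $c$ is convex, $C$ is concave, and for all $p,\bar p\in P$,

$$
c(p)\ge c(\bar p)+\sigma^c(\bar p)^{\mathrm T}(p-\bar p),\qquad
C(p)\le C(\bar p)+\sigma^C(\bar p)^{\mathrm T}(p-\bar p). \tag{3}
$$

The notation $q\in E$ means that $E$ is an enclosure and $c\le q\le C$ on $P$.

Thus $q\in E$ says exactly that $c$ and $C$ are convex and concave relaxations of $q$, with subgradients $\sigma^c$ and $\sigma^C$. For affine $a$ and $A$, let $\langle a,A\rangle$ denote the enclosure formed by these functions and their gradients.

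The *intersection* $E\cap E'$ takes the maximum of the convex parts and the minimum of the concave parts. In each component and at each point, it uses the subgradient of the function attaining the extremum, preferring $E$ in a tie. An affine function that supports the active function also supports the extremum, so

$$
q\in E,\quad q\in E'\quad\Longrightarrow\quad q\in E\cap E'. \tag{4}
$$

**Definition 2.3 (Composite rule).** Let $R$ be a function on $Z_1\times\dots\times Z_m\times P$, where the $Z_j$ are intervals. A *composite rule* for $R$ assigns a quadruple $R[E_1,\dots,E_m]$ to quadruples $E_1,\dots,E_m$ in such a way that, for arbitrary functions $q_j$,

$$
q_j\in E_j\ \text{ and }\ q_j(P)\subset Z_j\ \text{ for all }j
\quad\Longrightarrow\quad
R(q_1(\cdot),\dots,q_m(\cdot),\cdot)\in R[E_1,\dots,E_m]. \tag{5}
$$

Property (5) is the defining property of composite relaxations and composite subgradients in [14, Definitions 2.16 and 2.19]. Such rules are part of the given data, both there and here. For factorable functions they can be computed as in [10,12].

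## 3. Relaxation of implicit functions

### 3.1 The iterations

**Assumption 3.1.**

1. The function $h$ is continuously differentiable on an open set containing $X\times P$. Its Jacobian with respect to $z$ is denoted by $J$.
2. A function $x:P\to X$ satisfies $h(x(p),p)=0$ for all $p\in P$, where $X=[x^L,x^U]$.
3. A square matrix $Y$ and an interval matrix $M$ satisfy $YJ(z,p)\in M$ on $X\times P$, and $0\notin M_{ii}$ for every $i$.

These conditions hold in the setting of [14, Assumption 3.14]. Uniqueness of $x$, which is assumed there, is not needed in this section.

**Definition 3.2 ($B,\psi,\chi$).** For $y^1,\dots,y^{n_x}\in X$, let $B(y^1,\dots,y^{n_x},p)$ be $Y$ times the matrix whose $i$th row is the $i$th row of $J(y^i,p)$. For $(z,N,w,p)\in X\times M\times X\times P$, put $b=Yh(z,p)$. The Gauss–Seidel map $\psi(z,N,w,p)$ and the Krawczyk map $\chi(z,N,w,p)$ are given by

$$
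\psi_i=z_i-\frac{b_i+\sum_{j<i}N_{ij}(\psi_j-z_j)+\sum_{j>i}N_{ij}(w_j-z_j)}{N_{ii}},
\qquad
\chi=z-b+(I-N)(w-z).
$$

Let $N_{\le}$ be the lower triangular part of $N$, including the diagonal. It is invertible because $0\notin M_{ii}$. Rearranging the two definitions gives

$$
N_{\le}(w-\psi)\;=\;w-\chi\;=\;Yh(z,p)+N(w-z). \tag{6}
$$

**Definition 3.3 (Aff).** Given an enclosure $E$, a point $\bar p\in P$ and $\lambda\in[0,1]$, let $a(p)$ and $A(p)$ be the first and second right-hand sides in (3). Let $[a_i^L,a_i^U]$ and $[A_i^L,A_i^U]$ be the ranges of their components on $P$. Then $\mathrm{Aff}(E,\bar p,\lambda)=(\hat a,\hat A)$, where

$$
\hat a_i=\begin{cases}x_i^L&\text{if }\lambda a_i^L+(1-\lambda)A_i^L<x_i^L,\\ a_i&\text{otherwise,}\end{cases}
\qquad
\hat A_i=\begin{cases}x_i^U&\text{if }\lambda a_i^U+(1-\lambda)A_i^U>x_i^U,\\ A_i&\text{otherwise.}\end{cases} \tag{7}
$$

This is [14, Subroutine 3.24], whose interval evaluations of $a_i$ and $A_i$ return their exact ranges.

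### 3.2 Relaxations of solutions of parametric nonlinear systems

**Theorem 3.4.** *Suppose Assumption 3.1 holds. Let $T$ be $\psi$ or $\chi$, and let composite rules for $B$ and $T$ be given. For any $\bar p^k\in P$ and $\lambda^k\in[0,1]$, define $E^0=\langle x^L,x^U\rangle$ and*

$$
\begin{aligned}
(\hat a^k,\hat A^k)&=\mathrm{Aff}(E^k,\bar p^k,\lambda^k),\\
D^k&=\langle\hat a^k,\hat A^k\rangle,\qquad z^k=\lambda^k\hat a^k+(1-\lambda^k)\hat A^k,\\
E^{k+1}&=E^k\cap T\big[\langle z^k,z^k\rangle,\;B[D^k,\dots,D^k],\;E^k\big].
\end{aligned} \tag{8}
$$

*Then $x\in E^k$ for every $k\ge0$. That is, $E^k$ consists of convex and concave relaxations of $x$ on $P$ and their subgradients at every point of $P$.*

*Proof.* Clearly $x\in E^0$. Assume $x\in E^k=(c,C,\sigma^c,\sigma^C)$, and drop the index $k$ from the other quantities. The intersections in (8) ensure that $c\ge x^L$ and $C\le x^U$. By (3) and (7), $\hat a\le x\le\hat A$. Hence both $x$ and $z$ belong to $D$.

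*The function $z$ maps into $X$.* Since $x_i^L\le c_i(\bar p)=a_i(\bar p)\le a_i^U$, either choice of $\hat a_i$ is at most $a_i^U$. If the second test in (7) holds, then $z_i\le\hat A_i=x_i^U$. If it fails, then

$$z_i\le\lambda a_i^U+(1-\lambda)A_i^U\le x_i^U.$$

Symmetrically, $C\le x^U$ gives $z_i\ge x_i^L$.

*The mean Jacobian is enclosed.* For $t\in[0,1]$, the function $y_t=z+t(x-z)$ belongs to $D$ and maps into $X$. By (5),

$$YJ(y_t(\cdot),\cdot)=B(y_t(\cdot),\dots,y_t(\cdot),\cdot)\in B[D,\dots,D].$$

This function also takes its values in $M$. At each $p$, these are entrywise bounds that do not depend on $t$. Therefore

$$N(p)=\int_0^1YJ(y_t(p),p)\,dt$$

satisfies $N\in B[D,\dots,D]$ and $N(P)\subset M$.

*The function $x$ is a fixed point.* By the fundamental theorem of calculus,

$$Yh(z(p),p)+N(p)\big(x(p)-z(p)\big)=Yh(x(p),p)=0.$$

Thus (6) gives $T(z(p),N(p),x(p),p)=x(p)$. Applying (5) to $(z,N,x)$, and then (4), yields $x\in E^{k+1}$. ∎

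*Remark 1.* In the notation of [14],

$$E^k=(x^{k,c},x^{k,C},\sigma_x^{k,c},\sigma_x^{k,C}),\qquad B[D^k,\dots,D^k]=(M^{k,c},M^{k,C},\hat\sigma_M^{k,c},\hat\sigma_M^{k,C}).$$

Intersection with $E^k$ is the operation denoted there by bars, as in $\bar u_\psi$ and $\bar o_\psi$, with subgradients selected componentwise. Hence the cases $T=\psi$ and $T=\chi$ give Theorems 3.25 and 3.27 of [14] in full.

*Remark 2.* Identity (6) and the matrix $N$ appear only in the proof. The computation still relaxes the expressions in Definition 3.2.

## 4. Global optimization of implicit functions

Write $\tilde f(p)=f(x(p),p)$ and $\tilde g(p)=g(x(p),p)$. Let $f^*$ be the infimum in (2), with $f^*=+\infty$ if (2) is infeasible. The following is the setting of [14, Definition 4.1 and Assumption 4.2].

**Assumption 4.1.** For each $p\in P$, $x(p)$ is the unique zero of $h(\cdot,p)$ in $X$. There are continuous maps $\mathcal X:\mathbb IP\to\mathbb IX$ and $F,G$ on $\mathbb IX\times\mathbb IP$ that are interval extensions and inclusion functions of $x$, $f$ and $g$, respectively.

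Consequently, $\Phi(Q)=F(\mathcal X(Q),Q)$ and $\Gamma(Q)=G(\mathcal X(Q),Q)$ are continuous interval extensions and inclusion functions of $\tilde f$ and $\tilde g$.

### 4.1 Upper- and lower-bounding problems

On a node $Q\in\mathbb IP$, the upper-bounding problem is (1) restricted to $X\times Q$, solved locally. By uniqueness, any feasible point it returns has the form $(x(p),p)$, with $p\in Q$ feasible in (2).

The lower bound is

$$
\ell(Q)=\inf\{f_Q^c(p):p\in Q,\ g_Q^c(p)\le0\},\qquad \inf\emptyset=+\infty, \tag{9}
$$

where $f_Q^c$ and $g_Q^c$ are convex functions satisfying

$$
\Phi^L(Q)\le f_Q^c\le\tilde f,\qquad \Gamma^L(Q)\le g_Q^c\le\tilde g\qquad\text{on }Q. \tag{10}
$$

They are obtained by applying composite rules for $f$ and $g$ to an enclosure of $x$ on $Q$, such as that of Theorem 3.4. The right-hand inequalities then follow from (5). The left-hand ones express truncation at the interval bounds. This truncation is built into the generalized McCormick relaxations used in [14], and the convergence proof there relies on it as well. For other rules, it is enforced by taking a maximum with the constant bound.

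### 4.2 Global optimization algorithm

**Algorithm 1.** Fix $\epsilon>0$. Start with $\alpha=+\infty$, $\beta=-\infty$, and a list $\Sigma$ containing $P$ with label $-\infty$.

1. *Termination.* Stop if $\alpha-\beta\le\epsilon$. Otherwise delete all nodes with label at least $\alpha$. If $\Sigma$ is empty, set $\beta=\alpha$ and stop.
2. *Selection.* Remove a node $Q$ of least label from $\Sigma$, and set $\beta$ to that label.
3. *Bounding.* Solve (9) and, optionally, the upper-bounding problem. If either yields a feasible $p\in Q$ with $\tilde f(p)<\alpha$, set $\alpha=\tilde f(p)$ and $p^*=p$.
4. *Branching.* If $\ell(Q)<\alpha$, bisect a longest edge of $Q$ and insert both halves with label $\ell(Q)$. In either case, return to Step 1.

This is Algorithm 1 of [14], with the treatment of an empty list made explicit: it signals infeasibility only if no feasible point has been recorded.

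### 4.3 Finite convergence

An *infinite branch* is a sequence of nodes $Q_0=P,Q_1,Q_2,\dots$ in which each node is produced by bisecting its predecessor.

**Theorem 4.2 (Finite convergence).** *Suppose Assumption 4.1 and (10) hold, together with at least one of the following:*

*(a) on every infinite branch, Step 3 finds a feasible point at infinitely many nodes;*

*(b) problem (2) is infeasible.*

*Then Algorithm 1 stops after finitely many iterations. At termination, either $\alpha=+\infty$ and (2) is infeasible, or $p^*$ is feasible and*

$$\beta\le f^*\le\tilde f(p^*)=\alpha\le\beta+\epsilon.$$

*Proof. Termination.* Suppose the algorithm never stops. Its binary tree of nodes is then infinite. Repeatedly choosing a child with infinitely many descendants gives an infinite branch $(Q_q)$, as in König's lemma. Each bisection multiplies the sum of the edge lengths by at most $1-1/(2n_p)$. Hence $Q_q$ shrinks to a point $\bar p$, and $\Phi(Q_q)$ and $\Gamma(Q_q)$ converge to the points $\tilde f(\bar p)$ and $\tilde g(\bar p)$.

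In case (a), choose $q$ such that $\Phi(Q_q)$ has width at most $\epsilon$ and a feasible point is found at $Q_q$. When its child $Q_{q+1}$ is selected, $\beta=\ell(Q_q)$, and so

$$
\alpha-\beta\le\Phi^U(Q_q)-\Phi^L(Q_q)\le\epsilon. \tag{11}
$$

The algorithm stops at its next visit to Step 1, a contradiction.

In case (b), $\tilde g_i(\bar p)>0$ for some $i$, so $\Gamma_i^L(Q_q)>0$ for large $q$. Then $\ell(Q_q)=+\infty$ by (10), and $Q_q$ is not bisected. This is again a contradiction.

*Correctness.* Between iterations, every feasible $p$ with $\tilde f(p)<\alpha$ lies in a listed node with label at most $\tilde f(p)$. This holds initially, $\alpha$ never increases, and Step 1 does not delete such a node. If the node is selected and $\tilde f(p)<\alpha$ still holds after Step 3, then $\ell(Q)\le\tilde f(p)<\alpha$, so Step 4 restores the property.

Since $\beta<\alpha$ in Step 2, it follows that this step always sets $\beta\le f^*$. It also follows that $f^*=\alpha$ when Step 1 finds the list empty. Finally, a finite $\alpha$ always equals $\tilde f(p^*)$ with $p^*$ feasible. The conclusion therefore holds at either stopping test. ∎

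*Remark 3.* Theorem 4.9 of [14] assumes that feasible points are found at *all* sufficiently late nodes of an infinite nested sequence. This implies (a), so that theorem is recovered in full. Difficulties that arise without a condition on upper bounds, and ways to overcome them, are discussed in [4,7].

## 5. Illustrative example

In [14], the inclusion $z^k(P)\subset X$ is justified by Lemma 3.23. That lemma concerns the procedure of [14, Definition 3.22], which tests the exact range of $\lambda a_i+(1-\lambda)A_i$. The subroutine used in the iteration tests the possibly larger interval

$$\lambda[a_i^L,a_i^U]+(1-\lambda)[A_i^L,A_i^U].$$

The next example shows that the lemma is false and that the two tests cannot be interchanged.

**Example 5.1.** Let $X=P=[-1,1]$ and $h(z,p)=z-p^4+p^2$, so that $x(p)=p^4-p^2$. On $P$,

$$a(p):=4(p-1)\le p^4-1\le x(p)\le1-p^2\le2(1-p)=:A(p).$$

Take $\lambda=\tfrac12$. The range of $(a+A)/2=p-1$ is $[-2,0]$, so the exact-range test replaces $a$ by $-1$ and keeps $A$. The result is $z(p)=\tfrac12-p$. Since $z(-1)=\tfrac32\notin X$, this contradicts [14, Lemma 3.23].

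The same test would make the iteration invalid. Take $Y=1$ and $M=[1,1]$, so that $B\equiv1$ and $\psi=\chi=p^4-p^2$. If $z^c$ and $z^C$ relax a function with values in $X$, then

$$d=\max\{z^c,-1\}-\min\{z^C,1\}$$

is convex and nonpositive. Hence $d+p^4-1$ and $-d+1-p^2$, with the usual subgradient rules, form a composite rule for $T$.

Let $\lambda^k=\tfrac12$ and $\bar p^k=1$. The first iteration has $z^0=0$ and returns $p^4-1$ and $1-p^2$, whose linearizations at $1$ are $a$ and $A$. With the exact-range test, the second iteration uses $z^1(p)=\tfrac12-p$. Its supposed underestimator then has the value $\tfrac12$ at $p=-1$, whereas $x(-1)=0$.

In contrast, (7) tests $\tfrac12[-8,0]+\tfrac12[0,4]=[-4,2]$. It replaces both affine functions and gives $z^1=0$, in agreement with Theorem 3.4.

## 6. Conclusion

The validity and finite convergence theorems of [14] have been proved under their original hypotheses, without any of that paper's intermediate results. Validity follows from the nesting of the iterates, an averaged Jacobian and the residual identity (6). Finite convergence follows from the gap estimate (11). Implementations should keep the interval test (7), since replacing it by the sharper exact-range test can produce invalid bounds.
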